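# Lipschitz Concurvity Implies Collinearity for Log-Concave Predictors, with an Application to Conditional Quantile Screening

Claude

*Autonomous unpublished manuscript*

**Abstract:** A nonparametric adjustment for many conditioning variables can remove the signal of an active predictor along with the confounding. Screening theory usually excludes this by assumption. We show that, for log-concave predictors and Lipschitz adjustments, a condition on the covariance matrix alone excludes it. Let $\mathbf X\in\mathbb R^p$ be standardized and log-concave. If $|g|\le\lambda$ and the coordinatewise Lipschitz constants of $g$ sum to at most $M$, we prove that the linear combination of $\mathbf X$ with coefficients $\mathrm E\nabla g(\mathbf X)$ has standard deviation at most $32\lambda+16(K\lambda M^2)^{1/3}$. Here $K\le C\log p$ is a Poincaré constant. The inequality needs no additivity, density bound or eigenvalue condition. We apply it to quantile models with Lipschitz components of fixed interaction order, where a polynomial-time procedure adjusts each predictor for all the others. Suppose the error distribution grows at least linearly around the target quantile, and the sample size is polynomial in $\log p$ and the model parameters. Then, with suitable tuning and high probability, the procedure selects no inactive predictor. It also retains every sufficiently strong predictor that has no accurate linear surrogate of bounded $\ell_1$ norm. The exponent $1/3$ of $\lambda$ cannot be raised above $1/2$; its optimal value is left open.

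**Keywords:** conditional screening; concurvity; log-concave distribution; optimal transport; quantile regression

**MSC:** 62G08; 62H20; 60E15

## 1. Introduction

Sure independence screening [1] reduces an ultrahigh dimensional regression by ranking the predictors one at a time. It has nonparametric and quantile versions [2,3], but any marginal ranking can miss an active predictor whose effect is masked by others. Conditional screening [4] and quantile partial correlation screening [5] respond by adjusting linearly for a set of conditioning variables. Xia and Ming [6] replaced the linear adjustment by an additive one. Their nonparametric quantile partial correlation (NQPC) can therefore remove nonlinear confounding.

This flexibility has a price. A predictor may be nearly uncorrelated with the conditioning variables and still be nearly a nonlinear function of them, a phenomenon called concurvity [7]. The adjustment then removes its signal. In [6], concurvity is controlled by an extension of Stone's lemma [8]. That bound requires a joint density bounded above and below and decays exponentially in the number of conditioning variables, which is consequently limited to order $\log n$. Survival of the signal is a separate assumption, their condition (B4). Partial faithfulness [9], incoherence [10] and compatibility [11] play similar roles elsewhere.

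One would like to verify such conditions from the ordinary covariance matrix. The closest result we know is that of Guo and Zhang [12]. For pairwise Gaussian vectors and nested sums, they showed that the extreme eigenvalues for additive functions equal those for linear functions. This identity fails for general log-concave vectors. In Example 2 below, the covariance matrix is the identity and the smallest additive eigenvalue is $O(1/p)$. Related variance lower bounds for polynomials were obtained by Glazer and Mikulincer [13] on $L^p$ balls and, in degrees two and three, for symmetric measures.

This paper proves a comparison between nonlinear and linear relations that holds for every log-concave law. First, if a function with summable coordinatewise Lipschitz constants is nearly constant, then so is the linear function defined by its average gradient (Theorem 1). The function need not be additive, and the dimension enters only through a Poincaré constant that is at most logarithmic. Second, a predictor with no accurate $\ell_1$-bounded linear surrogate has no accurate Lipschitz surrogate, with a polynomial loss in accuracy (Theorem 2). Third, for quantile models with Lipschitz components of fixed order, we derive a conditional signal bound and obtain sure screening without false selections (Theorem 3). The conditioning set consists of all $p-1$ remaining predictors, and the largest covariance eigenvalue is unrestricted. Our assumptions and those of [6] are not nested, and our utility is a difference of check losses rather than the NQPC itself.

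The proof of Theorem 1 draws on several known ideas. The complexity measure is a variant of Eldan's Gaussian width of gradients [14]. Conditioning on a noisy observation of small mutual information is used in [15,16]. The interpolation of transport maps goes back to McCann [17], in the generalized form of [18]. Our contribution is to apply the noisy observation to the displacement of a transport map. This makes the displacement nearly constant at a cost that depends on its squared length and not on the dimension.

Section 2 introduces the screening method, and Section 3 states the theory. Section 4 gives an algorithm, Section 5 contains examples, and Section 6 concludes. The proofs are in Appendix A.

## 2. Methodology

### 2.1. A Preliminary

Let $\mathbf X=(X_1,\dots,X_p)^T$, $p\ge2$, have mean zero, unit variances and covariance matrix $\boldsymbol\Sigma$. For $\tau\in(0,1)$, put $\psi_\tau(u)=\tau-I(u<0)$ and $\rho_\tau(u)=u\psi_\tau(u)$. The NQPC of [6] is the correlation between $\psi_\tau$ of an additive quantile residual of $Y$ and an additive least squares residual of $X_j$. We use three quantities to describe what an adjustment of this kind can remove.

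The first measures the size of an adjustment. For $F:\mathbb R^p\to\mathbb R$, let $L_j(F)$ be its Lipschitz constant in $x_j$, uniformly over the other coordinates, and set
$$L(F)=\sum_{j=1}^pL_j(F).$$
For a linear function, $L(F)$ is the $\ell_1$ norm of the coefficients. For an additive function, it is the sum of the Lipschitz constants of the components.

The second measures how strongly $F$ uses $x_j$:
$$\beta_j(F)=\sup\big\{\mathrm E[b(\mathbf X)\,\partial_jF(\mathbf X)]:\ \|b\|_\infty\le1,\ L(b)\le1\big\}.\tag{1}$$
For a linear function, this is the absolute value of the $j$th coefficient. It involves no marginal or partial association with the response. Note that $\beta_j(F)\le L_j(F)$.

The third measures ordinary collinearity:
$$\delta_j(A)=\min_{\|\mathbf w\|_1\le A}\mathrm{sd}\big(X_j-\mathbf w^T\mathbf X_{-j}\big).\tag{2}$$
It depends only on $\boldsymbol\Sigma$. If $\kappa_j=(\boldsymbol\Sigma^{-1})_{jj}$ is the variance inflation factor, then $1\ge\delta_j(A)^2\ge1/\kappa_j\ge\lambda_{\min}(\boldsymbol\Sigma)$ for every $A$.

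### 2.2. Proposed Method

Fix an interaction order $q\ge1$. For $1\le|S|\le q$, let $\mathcal G_S$ consist of the functions $g$ of $\mathbf x_S$ with $g(\mathbf 0)=0$ and $L_j(g)\le1$ for all $j$. Let $\mathcal G_\emptyset$ be the constants in $[-1,1]$. Define the convex class
$$\mathcal F=\Big\{\sum_{|S|\le q}c_Sg_S:\ g_S\in\mathcal G_S,\ c_S\ge0,\ \sum_Sc_S\le M\Big\},$$
and let $\mathcal F_{-j}$ be the subclass using only sets $S$ with $j\notin S$. Every $F\in\mathcal F$ satisfies $L(F)\le qM$.

We observe $n\ge2$ independent copies of $(Y,\mathbf X)$ from the model
$$Y=m(\mathbf X)+\varepsilon,\qquad m\in\mathcal F,\tag{3}$$
where zero is the conditional $\tau$-quantile of $\varepsilon$. For $q=1$, this is the additive quantile model of [6] with Lipschitz components.

Let $R(F)=\mathrm E\{\rho_\tau(Y-F(\mathbf X))-\rho_\tau(Y)\}$, and let $R_n(F)$ be its sample version. No moment of $\varepsilon$ is needed to define $R$. Following the leave-one-covariate-out principle [19], we take as utility
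$$u_j=\inf_{F\in\mathcal F_{-j}}R(F)-\inf_{F\in\mathcal F}R(F).$$
Given a threshold $\nu_n>0$, let $\widehat F$ and $\widehat F_{-j}$ minimize $R_n$ over $\mathcal F$ and $\mathcal F_{-j}$ to within $\nu_n/4$. We select
$$\widehat{\mathcal M}=\{j:\widehat u_j\ge\nu_n\},\qquad \widehat u_j=R_n(\widehat F_{-j})-R_n(\widehat F).\tag{4}$$
Uniform estimation of the $u_j$ is standard. The difficulty is to bound $u_j$ from below when all other predictors are available to imitate $X_j$.

## 3. Theoretical Properties

We write $\|\cdot\|$ for the Euclidean norm. The positive constants $c$ and $C$ depend at most on $q$ and may change between occurrences. We use the following conditions.

**(C1)** $\mathbf X$ has a log-concave density on $\mathbb R^p$, mean zero and unit variances.

**(C2)** Model (3) holds, and $m$ has a representation in $\mathcal F$ that uses only subsets of $\mathcal M_*$, the active set.

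**(C3)** For some $c_f>0$ and all $0<t\le1$, almost surely,
$$P(\varepsilon\le t\mid\mathbf X)\ge\tau+c_ft,\qquad P(\varepsilon\le-t\mid\mathbf X)\le\tau-c_ft.$$

Condition (C1) allows discontinuous densities and arbitrary convex supports. Condition (C2) does not restrict $|\mathcal M_*|$. Condition (C3) allows heteroscedasticity and arbitrarily heavy tails.

Let $K$ be the Poincaré constant of $\mathbf X_0=\boldsymbol\Sigma^{-1/2}\mathbf X$. That is, $K$ is the least number such that $\mathrm{var}\,\phi(\mathbf X_0)\le K\,\mathrm E\|\nabla\phi(\mathbf X_0)\|^2$ for all locally Lipschitz $\phi$. Under (C1), Klartag's theorem [20] gives
$$1\le K\le C\log p.\tag{5}$$
The recent preprint [21] gives a universal bound on $K$. None of our proofs relies on it.

For a function $g$, define
$$W(g)=\sup\mathrm E\{\nabla g(\mathbf Z)^T\mathbf G\},$$
where the supremum is over all joint laws with $\mathbf Z$ distributed as $\mathbf X$ and $\mathbf G\sim N(\mathbf 0,\boldsymbol\Sigma)$. The independent coupling and the Cauchy–Schwarz inequality give
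$$0\le W(g)\le\sum_j\{\mathrm E(\partial_jg(\mathbf X))^2\}^{1/2}\le L(g).\tag{6}$$
The following is our main result.

**Theorem 1.** *Assume (C1). Let $g$ be locally Lipschitz, with $|g|\le\lambda$ and $\mathrm E\|\nabla g(\mathbf X)\|^2<\infty$. Then $\mathbf w=\mathrm E\nabla g(\mathbf X)$ satisfies*
$$\mathrm{sd}(\mathbf w^T\mathbf X)\le32\lambda+16\{K\lambda\,W(g)^2\}^{1/3}.\tag{7}$$

Integration by parts would bound the left side by $\lambda$ times the total variation of a directional derivative of the density. That factor can be at least of order $\sqrt p$ (Example 2), which is too large for ultrahigh dimensional screening. Theorem 1 replaces this dependence on the dimension by a dependence on the complexity of $g$.

**Theorem 2.** *Assume (C1). Suppose that $L(D)\le M$, $0<\beta\le\beta_j(D)$ and $0<\delta\le\delta_j(8M/\beta)$. Then, with $c_0=10^{-7}$,*
$$P\Big(|D(\mathbf X)|>\frac{c_0\beta^3\delta^3}{KM^2}\Big)\ge\frac{\beta}{2L_j(D)}.\tag{8}$$

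For example, take $D=x_j-H(\mathbf x_{-j})$. Any function $H$ of the other predictors with $L(H)\le M-1$ misses $X_j$ by more than $c_0\kappa_j^{-3/2}/(KM^2)$ with probability at least $1/2$. The function $H$ may contain interactions of every order.

The next proposition relates (1) to familiar measures of signal strength.

**Proposition 1.** *Assume (C1), and let $F$ be Lipschitz.*

*(i) $\beta_j(F)>0$ if and only if $P(\partial_jF(\mathbf X)\ne0)>0$.*

*(ii) If $F=\sum_kf_k(x_k)$, then $\beta_j(F)\ge\frac14\min_a\mathrm E|f_j(X_j)-a|$.*

*(iii) If $|\partial_jF|\le B$ and $L(\partial_jF)\le B$, then $\beta_j(F)\ge \mathrm E(\partial_jF(\mathbf X))^2/B$.*

**Corollary 1.** *Under (C1), every Lipschitz function $F$ satisfies*
$$\beta_j(F)\le C\{\kappa_j^3K^2L(F)^5\,\mathrm{var}\,F(\mathbf X)\}^{1/7},\qquad j=1,\dots,p.\tag{9}$$

For additive functions, (9) gives a compatibility condition. Write $a_j=\min_a\mathrm E|f_j(X_j)-a|$ and $\kappa=\max_j\kappa_j$. Suppose that $L(f_j)\le\Lambda a_j$ for all $j$, and that $\sum_ja_j\le4s\max_ja_j$, as on the usual cone for a support of size $s$. Then (9) and Proposition 1(ii) give
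$$\mathrm{var}\sum_jf_j(X_j)\ge \frac{c\,\max_ja_j^2}{\kappa^3K^2(s\Lambda)^5}.$$
In contrast to Lemma 1 of [6], there is no factor exponential in the number of components.

We now turn to screening. Fix $\beta,\delta\in(0,1]$ and a positive $B\ge\max_jL_j(m)$. Define
$$\mathcal M(\beta,\delta)=\{j:\ \beta_j(m)\ge\beta,\ \delta_j(16qM/\beta)\ge\delta\},\qquad \Delta=\frac{c_0^2c_f\,\beta^7\delta^6}{64q^4K^2BM^4}.$$
Let $\epsilon_n$ equal $n^{-1/2}$ for $q=1$, $n^{-1/2}\log n$ for $q=2$, and $n^{-1/q}$ for $q\ge3$.

**Theorem 3.** *Assume (C1)–(C3).*

*(i) Let $j\in\mathcal M(\beta,\delta)$. Every function $H$ that does not depend on $x_j$ and has $L(H)\le qM$ satisfies $R(H)-R(m)\ge\Delta$. In particular, $u_j\ge\Delta$. For $j\notin\mathcal M_*$, we have $u_j=0$.*

*(ii) There is a constant $C$, depending only on $q$, such that if $\log p\le t\le n$ and*
$$CM\big(\epsilon_n+\sqrt{t/n}\big)\le\nu_n\le\Delta/2,$$
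*then*
$$P\big(\mathcal M(\beta,\delta)\subset\widehat{\mathcal M}\subset\mathcal M_*\big)\ge1-e^{-t}.$$

Part (i) derives the kind of signal bound that condition (B4) of [6] assumes. Part (ii) gives exact recovery whenever $\mathcal M_*=\mathcal M(\beta,\delta)$. For additive models, an admissible threshold exists with $t=\log p$ once $n\ge\log p$ and
$$n\ge C\,c_f^{-2}K^4B^2M^{10}\beta^{-14}\delta^{-12}\log p.\tag{10}$$
With the other parameters fixed, (5) allows $\log p=o(n^{1/5})$. When $K$ is bounded, (10) allows $\log p=o(n)$.

Some lower bound on $\delta_j$ is necessary for any procedure, even in the linear submodel.

**Proposition 2.** *Assume (C1) and $0<\beta\le M$. Let $\varepsilon$ be independent of $\mathbf X$ and normal, with variance one and $\tau$-quantile zero. There are linear functions $m_1\in\mathcal F$ and $m_0\in\mathcal F_{-j}$, with $\beta_j(m_1)=\beta$, such that every selection rule $\widetilde{\mathcal M}$ satisfies*
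$$P_{m_1}(j\notin\widetilde{\mathcal M})+P_{m_0}(j\in\widetilde{\mathcal M})\ge1-\tfrac12\sqrt n\,\beta\,\delta_j(M/\beta).$$

Thus the same linear quantity (2) appears in the sufficient and the necessary conditions. The powers differ, and the radii differ by the factor $16q$.

## 4. Algorithm

The approximate minimizers in (4) can be computed by a forward procedure of Frank–Wolfe type [22]. Put
$$s_n^2=\max\Big\{1,\max_j\frac1n\sum_iX_{ij}^2\Big\},\qquad h=\frac{\nu_n}4,\qquad d_n=\Big\lceil\frac{256q^2M^2s_n^2}{\nu_n^2}\Big\rceil,$$
and let $\psi_{\tau,h}(u)=\min\{\tau,\max(\tau-1,u/h)\}$.

**Algorithm 1.** Forward fitting followed by conditional screening.

1. Set $F^{(0)}=0$.
2. For $k=0,\dots,d_n-1$:
   - (2a) Compute the scores $z_i=\psi_{\tau,h}(Y_i-F^{(k)}(\mathbf X_i))$.
   - (2b) Find $S_k$ and $g_k\in\mathcal G_{S_k}$ that maximize $n^{-1}\sum_iz_ig(\mathbf X_i)$ over $|S|\le q$ and $g\in\mathcal G_S$.
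   - (2c) Set $F^{(k+1)}=\frac{k}{k+2}F^{(k)}+\frac{2}{k+2}Mg_k$.
3. Put $\widehat F=F^{(d_n)}$ and $\mathcal A=\bigcup_kS_k$.
4. For $j\in\mathcal A$, obtain $\widehat F_{-j}$ by repeating Steps 1 and 2 with the restriction $j\notin S$. For $j\notin\mathcal A$, put $\widehat F_{-j}=\widehat F$. Return the set (4).

For each $S$, Step (2b) is a linear program in the values $g(\mathbf X_i)$, because a Lipschitz function on a finite set extends with the same constant. For $S=\{j\}$, its value is
$$\int\Big|\frac1n\sum_iz_i\{I(0<t\le X_{ij})-I(X_{ij}<t\le0)\}\Big|\,dt,$$
which can be computed by sorting. This is a cumulative score statistic of the type used in [23]. Unlike the linear test function in the NQPC, it also responds to even effects.

**Lemma 1.** *Algorithm 1 returns functions that minimize $R_n$ over $\mathcal F$ and over each $\mathcal F_{-j}$ to within $\nu_n/4$.*

The algorithm solves at most $(1+qd_n)d_n(p+1)^q$ linear programs of size polynomial in $n$. Under the conditions of Theorem 3(ii), $d_n\le Cns_n^2$. Exponential marginal tails give $s_n=O_P(\log(np))$, so the running time is polynomial for fixed $q$.

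## 5. Examples

**Example 1** (designs covered). Condition (C1) holds, after standardization, for uniform laws on convex bodies, normal laws truncated to convex sets, and nondegenerate linear images of independent log-concave variables. In particular, it holds for the random-effects design in Example 3 of [6], where $X_j$ is proportional to $U_j+tU_0$ with independent uniform variables $U_0,\dots,U_p$. For $t>0$, the joint density is not bounded below on the product of the marginal supports, and $\lambda_{\max}(\boldsymbol\Sigma)$ is of order $p$. Nevertheless $\delta_j(A)^2\ge1/(1+t^2)$ for all $j$ and $A$, so Theorem 3 applies.

**Example 2** (limits of the inequality). Let $\mathbf Z\sim N(\mathbf 0,\mathbf I_k)$, and let $V\sim\chi^2_2$ be independent of $\mathbf Z$. Put $Q=\|\mathbf Z\|^2+V$. The density of $(Q,\mathbf Z)$ at $(u,\mathbf z)$ is proportional to $e^{-u/2}I(u\ge\|\mathbf z\|^2)$, which is log-concave. With $X_1=(Q-k-2)/\sqrt{2k+4}$, the vector $\mathbf X=(X_1,\mathbf Z)$ satisfies (C1) with $\boldsymbol\Sigma=\mathbf I$ and $p=k+1$. Consider
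$$D(\mathbf X)=X_1-\frac{\|\mathbf Z\|^2-k-2}{\sqrt{2k+4}}=\frac{V}{\sqrt{2k+4}}.$$
This additive function has variance $2/(k+2)$, although its first component has variance one. Hence the smallest additive eigenvalue is $O(1/p)$, and a restriction on the complexity of $D$ is unavoidable.

Now let $g$ be $D$ clipped to $[-\lambda,\lambda]$, with $\lambda=2/\sqrt{2k+4}$. Then $\mathrm E\partial_1g(\mathbf X)=1-e^{-1}$, while $W(g)\le C\sqrt k$ by (6). An inequality of the form (7) with $\lambda^aW(g)^{1-a}$ in its last term would therefore require $a\le1/2$, even if any power of $\log p$ were allowed as a factor.

**Example 3** (log-concave marginals are not enough). Let $X_1$ be uniform on $[-\sqrt3,\sqrt3]$, and let $X_2=2|X_1|-\sqrt3$. Both variables are uniform, and $\boldsymbol\Sigma=\mathbf I$. Yet the models $Y=X_2+\varepsilon$ and $Y=2|X_1|-\sqrt3+\varepsilon$ coincide. Without a condition on the joint law, the covariance matrix cannot guarantee that the active set is identified.

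## 6. Concluding Remarks

For log-concave predictors, an approximate nonlinear relation with bounded total Lipschitz constant forces an approximate linear relation. A condition on the covariance matrix therefore protects the conditional signal of an active predictor, however many variables are adjusted for.

Three limitations remain. The optimal exponent in Theorem 1 lies between $1/3$ and $1/2$, and we have not determined it. The polynomial in (10) has high degree and is not claimed to be optimal. Finally, the tuning uses known bounds on the model parameters, and we have not studied data-driven tuning or numerical performance.

## Appendix A. Technical Proofs

We first collect the facts on optimal transport that we need. Hessians of convex functions are understood in the almost-everywhere sense of Alexandrov.

**Lemma A1** ([17,24,25]). *Let $\pi$ and $\pi'$ be probability measures on $\mathbb R^p$ with densities $f_\pi,f_{\pi'}$ and finite second moments.*

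*(i) There is a map $T=\nabla\varphi$, with $\varphi$ convex, that sends $\pi$ to $\pi'$ and minimizes $\int\|T(\mathbf x)-\mathbf x\|^2d\pi$. This Brenier map satisfies $f_\pi=f_{\pi'}(T)\det\nabla T$ almost everywhere under $\pi$. It can be chosen measurably when $\pi$ depends measurably on a parameter.*

*(ii) If $\varphi$ is convex on an open convex set $\Omega$ and $\phi\ge0$ is Borel, then*
$$\int_\Omega\phi(\nabla\varphi)\det\nabla^2\varphi\,d\mathbf x\le\int\phi\,d\mathbf x.$$

*(iii) The Brenier map satisfies*
$$\Big\{\int\|T(\mathbf x)-\mathbf x\|^2d\pi\Big\}^{1/2}\le2\sup\Big\{\int\phi\,d(\pi'-\pi):\int\|\nabla\phi\|^2d\pi\le1\Big\}.$$

Write $\log_+u=\max(\log u,0)$.

**Lemma A2.** *Let $\mu$ have a log-concave density $f$. Let $T$ be the Brenier map from $\mu$ to a probability measure $\nu\le2\mu$. Let $\pi=r\mu$ be a probability measure with $r$ positive and bounded, and let $S$ be the Brenier map from $\pi$ to $\mu$. If $g\in C^1$ has bounded gradient and $|g|\le\lambda$, then*
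$$\Big|\int\nabla g(S(\mathbf x))^T\{T(\mathbf x)-\mathbf x\}\,d\pi(\mathbf x)\Big|\le4\lambda\int\log_+(2r)\,d\pi.$$

**Proof of Lemma A2.** Let $\Omega$ be the interior of the support of $\mu$. The measures $\pi$ and $\mu$ are equivalent, so the convex potentials of $S$ and $T$ are both finite on $\Omega$. Let $U$ be either $T$ or the identity. By Lemma A1(i), almost everywhere on $\Omega$,
$$f(S)\det\nabla S=rf,\qquad f(U)\det\nabla U\ge f/2.$$
For $0<s<1$, the map $A_s=(1-s)S+sU$ is the gradient of a convex function on $\Omega$. Both $f$ and the determinant on positive semidefinite matrices are log-concave. Therefore
$$f(A_s)\det\nabla A_s\ge(rf)^{1-s}(f/2)^s=rf\,(2r)^{-s}.$$

Let $\phi$ be either $\lambda+g$ or $\lambda-g$, so that $0\le\phi\le2\lambda$. Applying Lemma A1(ii) to $\phi f$ gives
$$\int\phi(A_s)(2r)^{-s}d\pi\le\int_\Omega\phi(A_s)f(A_s)\det\nabla A_s\,d\mathbf x\le\int\phi\,d\mu=\int\phi(S)\,d\pi.$$
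Since $(2r)^{-s}\ge1-s\log_+(2r)$, it follows that
$$\int\frac{\phi(A_s)-\phi(S)}{s}\,d\pi\le2\lambda\int\log_+(2r)\,d\pi.$$
The function $\|U-S\|$ is $\pi$-integrable, because $r$ is bounded and $S$ sends $\pi$ to $\mu$. Let $s\downarrow0$, and use dominated convergence for both choices of $\phi$. We obtain
$$\Big|\int\nabla g(S)^T(U-S)\,d\pi\Big|\le2\lambda\int\log_+(2r)\,d\pi.$$
The integral in the lemma is the difference between the integrals on the left for the two choices of $U$. □

**Proof of Theorem 1.** *Step 1: reductions.* The quantities $\mathrm{sd}(\mathbf w^T\mathbf X)$ and $W(g)$ are unchanged when $\mathbf X$ is replaced by $\boldsymbol\Sigma^{-1/2}\mathbf X$ and $g$ by $g(\boldsymbol\Sigma^{1/2}\,\cdot)$. We may therefore assume $\boldsymbol\Sigma=\mathbf I$, and we must bound $\|\mathbf w\|$.

Let $\mu$ be the law of $\mathbf X$. Multiplying $g$ by a smooth cutoff with values in $[0,1]$ and then mollifying preserves $|g|\le\lambda$ and approximates $\nabla g$ in $L^2(\mu)$. Both $\mathbf w$ and $W(g)$ are continuous under this convergence. So we may assume that $g\in C^1$ has bounded gradient, and also that $\mathbf w\ne\mathbf 0$.

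*Step 2: a short displacement whose mean has a component along $\mathbf w$.* Put $\xi=\mathbf w^T\mathbf X/\|\mathbf w\|$, and let $a$ be its median. Let $\nu$ be the law of $\mathbf X$ given $\xi\ge a$, so that $\nu\le2\mu$. Let $T$ be the Brenier map from $\mu$ to $\nu$, and set $\mathbf v(\mathbf x)=T(\mathbf x)-\mathbf x$.

The function $d\nu/d\mu-1$ has mean zero and absolute value one. Hence
$$\int\phi\,d(\nu-\mu)\le\{\mathrm{var}_\mu\phi\}^{1/2}\le\Big\{K\int\|\nabla\phi\|^2d\mu\Big\}^{1/2}.$$
Lemma A1(iii) now gives
$$\mathrm E\|\mathbf v(\mathbf X)\|^2\le4K.\tag{A1}$$
The variable $\xi$ is log-concave with variance one, so its density is at most one [26]. This implies $\mathrm E|\xi-a|\ge1/4$. Also $\mathrm E(\xi\mid\xi\ge a)-\mathrm E\xi=\mathrm E|\xi-a|$. Consequently,
$$\mathbf w^T\mathrm E\mathbf v(\mathbf X)\ge\|\mathbf w\|/4.\tag{A2}$$

*Step 3: a noisy observation of the displacement.* Fix $\sigma>0$. Let $\mathbf G\sim N(\mathbf 0,\mathbf I)$ be independent of $\mathbf X$, and put
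$$\mathbf V=\mathbf v(\mathbf X)+\sigma\mathbf G.$$
Let $\gamma_\sigma$ be the density of $\sigma\mathbf G$. The conditional law of $\mathbf X$ given $\mathbf V=\mathbf y$ is $\pi_{\mathbf y}=r_{\mathbf y}\mu$, where
$$r_{\mathbf y}(\mathbf x)=\frac{\gamma_\sigma(\mathbf y-\mathbf v(\mathbf x))}{\mathrm E\gamma_\sigma(\mathbf y-\mathbf v(\mathbf X))}.$$
For each $\mathbf y$, this ratio is positive and bounded.

The quantity $\mathrm E\log r_{\mathbf V}(\mathbf X)$ is the mutual information of $\mathbf X$ and $\mathbf V$. It is at most the mean Kullback–Leibler divergence of $N(\mathbf v(\mathbf X),\sigma^2\mathbf I)$ from $N(\mathbf 0,\sigma^2\mathbf I)$. By (A1), it is therefore at most $2K/\sigma^2$. The negative part of $\log r_{\mathbf y}$ has $\pi_{\mathbf y}$-integral at most $1/e$, because $-r\log r\le1/e$. Hence
$$\mathrm E\log_+\{2r_{\mathbf V}(\mathbf X)\}\le2+2K/\sigma^2.\tag{A3}$$

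*Step 4: decoupling.* Let $S_{\mathbf y}$ be the Brenier map from $\pi_{\mathbf y}$ to $\mu$, and define $\mathbf Z=S_{\mathbf V}(\mathbf X)$. The conditional law of $\mathbf Z$ given $\mathbf V$ is $\mu$. Thus $\mathbf Z$ has law $\mu$ and is independent of $\mathbf V$.

Apply Lemma A2 to each $\pi_{\mathbf y}$ and integrate over $\mathbf y$. By (A3),
$$|\mathrm E\{\nabla g(\mathbf Z)^T\mathbf v(\mathbf X)\}|\le8\lambda(1+K/\sigma^2).$$
Independence and (A2) give
$$\mathrm E\{\nabla g(\mathbf Z)^T\mathbf V\}=\mathbf w^T\mathrm E\mathbf v(\mathbf X)\ge\|\mathbf w\|/4.$$
Finally, $(\mathbf Z,\mathbf G)$ is one of the couplings in the definition of $W(g)$. Substituting $\mathbf V=\mathbf v(\mathbf X)+\sigma\mathbf G$, we conclude that
$$\|\mathbf w\|/4\le8\lambda+8\lambda K/\sigma^2+\sigma W(g).$$
Take $\sigma=2\{\lambda K/W(g)\}^{1/3}$, or let $\sigma\to\infty$ if $W(g)=0$. This proves (7). □

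**Proof of Theorem 2.** Put $\lambda=c_0\beta^3\delta^3/(KM^2)$. Since $\beta\le M$, $\delta\le1$ and $K\ge1$, we have $\lambda\le c_0\beta\delta$. Suppose that (8) fails.

Choose $b$ admissible in (1) with $\mathrm E\{b\,\partial_jD\}\ge7\beta/8$. Let $D_\lambda$ be $D$ clipped to $[-\lambda,\lambda]$, and set $g=bD_\lambda$. Then $|g|\le\lambda$ and $L(g)\le M+\lambda\le2M$. Almost everywhere,
$$\partial_jg=b\,\partial_jD\,I(|D|\le\lambda)+D_\lambda\,\partial_jb.$$
Hence $\mathbf w=\mathrm E\nabla g(\mathbf X)$ satisfies $\|\mathbf w\|_1\le2M$ and
$$w_j\ge7\beta/8-L_j(D)P(|D(\mathbf X)|>\lambda)-\lambda\ge\beta/4.$$
It follows that $\|\mathbf w_{-j}/w_j\|_1\le8M/\beta$, so (2) gives $\mathrm{sd}(\mathbf w^T\mathbf X)\ge\beta\delta/4$.

On the other hand, Theorem 1 and (6) give
$$\mathrm{sd}(\mathbf w^T\mathbf X)\le\{32c_0+16(4c_0)^{1/3}\}\beta\delta<\beta\delta/8.$$
This is a contradiction. □

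**Proof of Proposition 1.** Part (i) holds because bounded Lipschitz functions separate finite signed measures. For (iii), take $b=\partial_jF/B$ in (1).

For (ii), let $f$ and $\Phi$ be the density and distribution function of $X_j$, and let $a$ be a median of $f_j(X_j)$. Let $s(x)$ be the sign of $f_j(x)-a$, with its value on $\{f_j=a\}$ chosen in $[-1,1]$ so that $\mathrm Es(X_j)=0$. On the interior of the support, define
$$b(x)=-\frac1{f(x)}\int_{-\infty}^xs(t)f(t)\,dt.$$
Then $|b|\le\min(\Phi,1-\Phi)/f$, and $b'=-s-bf'/f$ almost everywhere.

The function $J=f\circ\Phi^{-1}$ is nonnegative and concave on $(0,1)$, since its derivative $(f'/f)\circ\Phi^{-1}$ is nonincreasing. Therefore
$$J(u)\ge\min(u,1-u)\sup J,\qquad |J'(u)|\le J(u)/\min(u,1-u).$$
Any density of variance one has supremum at least $12^{-1/2}$. These bounds give $|b|\le\sqrt{12}$ and $|b'|\le2$. So $b/4$, extended by constants outside the support, is admissible in (1).

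Integration by parts gives
$$\mathrm E\{b(X_j)f_j'(X_j)\}=\mathrm E\{s(X_j)f_j(X_j)\}=\mathrm E|f_j(X_j)-a|.$$
The boundary terms vanish because $|bf|\le\min(\Phi,1-\Phi)$, the tails are at most exponential, and $f_j$ is Lipschitz. □

**Proof of Corollary 1.** Assume $\beta=\beta_j(F)>0$. Apply Theorem 2 with $D=F-\mathrm EF(\mathbf X)$, $M=L(F)$ and $\delta=\kappa_j^{-1/2}$. By Chebyshev's inequality,
$$\mathrm{var}\,F(\mathbf X)\ge\frac{c_0^2\beta^7}{2\kappa_j^3K^2M^5},$$
which rearranges to (9). □

**Lemma A3.** *Assume (C1), and put $Z_n=\sup_{F\in\mathcal F}|R_n(F)-R(F)|$. For $\log p\le t\le n$,*
$$P\{Z_n>CM(\epsilon_n+\sqrt{t/n})\}\le e^{-t}.$$

**Proof of Lemma A3.** Let $e_1,\dots,e_n$ be independent random signs, and put $\Xi_S=\sup_{g\in\mathcal G_S}|\sum_ie_ig(\mathbf X_i)|$. Clearly $\mathrm E\Xi_\emptyset\le\sqrt n$.

Standardized log-concave variables have uniformly exponential tails. By Theorem 1 of [27], the expected 1-Wasserstein distance between the empirical and true laws of $\mathbf X_S$ is therefore at most $C\epsilon_n$ for $1\le|S|\le q$. Centering each $g$ and using desymmetrization, we get $\mathrm E\Xi_S\le Cn\epsilon_n+q\sqrt n\le Cn\epsilon_n$.

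Deleting observation $i$ changes $\Xi_S$ by at most $V_i=1+\|\mathbf X_{i,S}\|_1$. Hence the $i$th Doob martingale difference of $\Xi_S$ is bounded in absolute value by $V_i+\mathrm EV_i$. This bound is independent of the earlier observations and has uniformly exponential tails. It follows that
$$\mathrm E\exp\{u(\Xi_S-\mathrm E\Xi_S)\}\le\exp(Cnu^2),\qquad 0\le u\le c.$$

The map $z\mapsto\rho_\tau(Y_i-z)-\rho_\tau(Y_i)$ is a contraction that vanishes at zero. The symmetrization and contraction inequalities for convex increasing functions [28] therefore give, for $0\le u\le c/4$,
$$\mathrm Ee^{unZ_n/M}\le\mathrm Ee^{4u\max_S\Xi_S}\le(p+1)^q\exp(Cun\epsilon_n+Cnu^2).$$
Take $u=(c/4)\sqrt{t/n}$ and apply Markov's inequality. □

**Proof of Theorem 3.** (i) For any Lipschitz $H$, condition (C3) gives
$$R(H)-R(m)=\mathrm E\int_0^{(H-m)(\mathbf X)}\{P(\varepsilon\le z\mid\mathbf X)-\tau\}\,dz\ge\frac{c_f}2\,\mathrm E\min\{(H-m)^2(\mathbf X),1\}.\tag{A4}$$
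Thus $m$ minimizes $R$ over $\mathcal F$. If $j\notin\mathcal M_*$, then $m\in\mathcal F_{-j}$ and $u_j=0$.

Now let $j\in\mathcal M(\beta,\delta)$, and let $H$ be as in the statement. The function $D=m-H$ satisfies $L(D)\le2qM$, $L_j(D)\le B$ and $\beta_j(D)=\beta_j(m)\ge\beta$. Theorem 2, with $2qM$ in place of $M$, gives
$$P(|D(\mathbf X)|>\lambda)\ge\frac{\beta}{2B},\qquad\lambda=\frac{c_0\beta^3\delta^3}{4q^2KM^2}\le c_0\beta\le1.$$
By (A4), $R(H)-R(m)\ge c_f\lambda^2\beta/(4B)=\Delta$.

(ii) By Lemma A3, the event $Z_n\le\nu_n/4$ has probability at least $1-e^{-t}$. On this event, both
$$R_n(\widehat F)-\inf_{\mathcal F}R\qquad\text{and}\qquad R_n(\widehat F_{-j})-\inf_{\mathcal F_{-j}}R$$
lie in $[-\nu_n/4,\nu_n/2]$. Hence $|\widehat u_j-u_j|\le3\nu_n/4$ for every $j$. By part (i), $\widehat u_j<\nu_n$ for $j\notin\mathcal M_*$, while $\widehat u_j\ge\Delta-3\nu_n/4>\nu_n$ for $j\in\mathcal M(\beta,\delta)$. □

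**Proof of Proposition 2.** Let $\mathbf w$ attain the minimum in (2) with $A=M/\beta$. Take $m_1=\beta x_j$ and $m_0=\beta\mathbf w^T\mathbf x_{-j}$. The Kullback–Leibler divergence between the two laws of the sample is $n\beta^2\delta_j(M/\beta)^2/2$. By Pinsker's inequality, their total variation distance is at most $\sqrt n\,\beta\,\delta_j(M/\beta)/2$, which gives the claim. □

**Proof of Lemma 1.** Let $\rho_{\tau,h}$ be the primitive of $\psi_{\tau,h}$ that vanishes at zero. It is convex, its derivative is $1/h$-Lipschitz, and $0\le\rho_\tau-\rho_{\tau,h}\le h/2$. The diameter of $\mathcal F$ in the empirical $L^2$ norm is at most $2qMs_n$.

Let $\eta_k$ be the smoothed empirical loss of $F^{(k)}$ minus its infimum over $\mathcal F$. Put $\alpha_k=2/(k+2)$ and $\Gamma=4q^2M^2s_n^2/h$. Convexity and the choice in Step (2b) give
$$\eta_{k+1}\le(1-\alpha_k)\eta_k+\alpha_k^2\Gamma/2.$$
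By induction, $\eta_k\le2\Gamma/(k+2)$ for $k\ge1$, so $\eta_{d_n}\le\nu_n/8$. Removing the smoothing adds at most $h/2=\nu_n/8$.

The same argument applies to $\mathcal F_{-j}$ for $j\in\mathcal A$. For $j\notin\mathcal A$, we have $\widehat F\in\mathcal F_{-j}\subset\mathcal F$, so $\widehat F$ is also within $\nu_n/4$ of the infimum over $\mathcal F_{-j}$. □
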